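# A short proof of threshold optimality for the stochastic SIS model under a single-well cost condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buckland, Christensen, Le Borne and Pokalyuk state a verification theorem for the long-run control of a stochastic SIS epidemic with concave intervention costs: a solution of the Hamilton–Jacobi–Bellman (HJB) equation yields a one-threshold policy that is optimal among persistent controls. We give a short proof under hypotheses weaker than those used in their proof. We assume that the uncontrolled infection persists, that an HJB solution with mild boundary behavior is given, and that an explicit effective cost has a single well and exceeds the ergodic constant at full prevalence. One integrating factor gives the threshold, and one moment bound gives optimality, without ergodic theory.

The hypotheses of the original theorem need care. One of them is printed with a different sign from the one used in its proof. With the printed sign, the asserted shape of the intervention region can fail. With the other sign, no solution of the required kind exists. An explicit example shows that our weaker hypotheses can be met.

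## 1 Introduction

When an infection is endemic, a planner must weigh the burden of disease against the cost of suppressing it over an unlimited horizon. A simple rule is to intervene fully when prevalence is above a fixed level, and not at all below it. The main result of Buckland, Christensen, Le Borne and Pokalyuk [3, Theorem 3.2] concerns the optimality of this rule. This paper gives a shorter route to that result.

**Modeling framework.** The model is the SIS diffusion of Gray et al. [5], with a control that lowers the contact rate. The proof in [3] has several components:

- an explicit construction of a candidate solution;
- a crossing argument based on a nullcline;
- a negative-moment estimate and two Lyapunov functions;
- positive Harris recurrence, obtained from Meyn–Tweedie theory, followed by the ergodic theorem.

We know of no other proof. We keep from [3] the substitution $\psi=x\phi'$, the switching level $\theta$, and the idea of estimating a squared logarithm. Verification by Itô's formula is standard; see [2].

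The closest methods come from harvesting. Hening, Nguyen, Ungureanu and Wong [6] obtain threshold policies for a single-peaked drift. Ekström, Mata and Saarinen [4, Lemma 4.3 and Proposition 5.6] determine the sign of a switching function by dividing it by a scale density and using unimodality. Our crossing lemma applies that device directly to the nonlinear HJB equation. Adding a multiple of the drift to the running cost is familiar from singular control; see Alvarez [1].

**Main contributions.** We assume throughout that the uncontrolled infection persists and that the intervention cost is concave. As in [3], the existence of an HJB solution is a hypothesis. We require it to satisfy the boundary condition (B) below, which holds for the solutions used in [3].

1. **Threshold structure from one identity.** Under the single-well condition (U), identity (7) shows that the intervention region is $[x_*,1)$. The assumptions used in the proof in [3] imply (U).
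2. **Verification without ergodic theory.** The bound $\mathbb E\log^2 I_T=O(T)$ gives both optimality and convergence of the average cost. This step does not need (U).
3. **Scope of the hypotheses.** The statement of [3] is false as literally printed, so we do not prove it in that form. It needs the boundary behavior used in its proof, and one assumption is printed with a different sign from the one used there. With both adjustments it is a special case of Theorem 3.3, although a vacuous one. Section 4 proves these claims and gives an example to which our theorem applies.

**Interpretation for biology and policy.** Full intervention lowers the growth rate of log-prevalence at a fixed unit price $\theta$. In a persistent epidemic, this growth rate averages to zero. The relevant cost of a prevalence level is therefore its direct cost plus $\theta$ times its uncontrolled logarithmic growth rate. Condition (U) concerns this effective cost.

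**Organization.** Section 2 sets up the problem. Section 3 proves the theorem, using two short stochastic lemmas that are proved in Section 5. Section 4 examines the hypotheses and is not needed for the proof.

*Notation.* The contact rate $\beta$, recovery rate $\gamma$ and noise level $\sigma$ are positive. The largest intervention is $m\in(0,1]$, and $p=(\beta-\gamma-\sigma^2/2)/\beta$. In [3] these two numbers are called $\tilde\zeta_{max}$ and $p_{max}$.

## 2 The controlled SIS model

Starting from a fixed $I_0\in(0,1)$, prevalence evolves according to

$$
dI_t=\big(\beta(1-\zeta_t)(1-I_t)-\gamma\big)I_t\,dt+\sigma(1-I_t)I_t\,dW_t. \tag{1}
$$

By Itô's formula,

$$
d\log I_t=\mu(I_t,\zeta_t)\,dt+\sigma(1-I_t)\,dW_t, \tag{2}
$$

where

$$
\mu(x,\zeta)=\beta(1-\zeta)(1-x)-\gamma-\tfrac12\sigma^2(1-x)^2 .
$$

**Admissible controls.** A progressively measurable process $\zeta$ with values in $[0,m]$ is admissible if (1) has a unique strong solution that remains in $(0,1)$. It belongs to the persistent class $\mathcal E$ if there are constants $\delta_0\in(0,\frac12)$ and $\underline\zeta<m$ such that

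$$
\mu(0,\underline\zeta)>0\qquad\text{and}\qquad \zeta_t\le\underline\zeta\ \text{ whenever } I_t<\delta_0 .
$$

**Costs.** Let $c_1:[0,1]\to\mathbb R_+$ be continuous and let $c_2:[0,m]\to\mathbb R_+$. Put

$$
C(x,\zeta)=c_1(x)+(1-x)c_2(\zeta),\qquad J_T(\zeta)=\frac1T\,\mathbb E\int_0^TC(I_t,\zeta_t)\,dt .
$$

The aim is to minimize $\limsup_{T\to\infty}J_T(\zeta)$. We write

$$
\theta=\frac{c_2(m)}{\beta m},\qquad r(x)=\mu(x,0),\qquad g(x)=\tfrac12\sigma^2x(1-x)^2,
$$

and define the *effective cost*

$$
G(x)=c_1(x)+\theta r(x).
$$

## 3 Threshold structure and verification

Let $h=\inf_{0<x<1}\big(-\mu(x,m)\big)$. Let $B^*=\sqrt{2\gamma\sigma^2}$ if $\sigma^2>2\gamma$, and $B^*=\gamma+\sigma^2/2$ otherwise. The assumptions of [3] are as follows.

- **(A1)** $m>\max\{1-B^*/\beta,\ p\}$.
- **(A2±)** $c_1(1)>c_2(p)+\gamma\theta$, and $c_1$ is differentiable on $(0,1)$ with
$$
\inf_{(0,1)} c_1'>c_2(m)+\frac{\beta(1-m)}{h}\big(c_1(1)\pm c_2(m)\big).
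$$
- **(A3)** $\beta>\gamma+\sigma^2/2$, that is, $r(0)>0$.
- **(A4)** $c_2$ is increasing and concave, and $c_1(0)=c_2(0)=0$.

The list of assumptions in [3] has (A2−), whereas the proof of its Lemma 3.1 uses (A2+). Only (A3) and (A4) are standing assumptions here.

### 3.1 The Hamilton–Jacobi–Bellman equation

With $\psi(x)=x\phi'(x)$, the generator of (1) is $\mathcal A^\zeta\phi=g\psi'+\mu(\cdot,\zeta)\psi$. We consider constants $\eta$ and functions $\phi\in C^1(0,1)$, piecewise $C^2$, that solve

$$
\min_{\zeta\in[0,m]}\big\{\mathcal A^\zeta\phi(x)+C(x,\zeta)\big\}=\eta,\qquad 0<x<1. \tag{3}
$$

The expression in braces equals

$$
g\psi'+r\psi+c_1+(1-x)\big(c_2(\zeta)-\beta\zeta\psi\big).
$$

Concavity gives $c_2(\zeta)\ge\beta\theta\zeta$, with equality at $0$ and $m$. Hence $0$ is a minimizer exactly where $\psi\le\theta$, and $m$ is a minimizer exactly on

$$
A=\{x\in(0,1):\psi(x)\ge\theta\}.
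$$

In terms of $w=\psi-\theta$, equation (3) is therefore equivalent to

$$
gw'+qw=\eta-G,\qquad q(x)=r(x)-\beta m(1-x)\mathbf 1_{\{w(x)>0\}}. \tag{4}
$$

Since $qw$ is continuous, so is $w'$. Thus $\phi\in C^2(0,1)$.

### 3.2 Boundary behavior of the solution

Equation (3) alone has solutions for every $\eta$ (Section 4.1), so a boundary condition is needed. We use the following one.

- **(B)** $\psi$ is bounded on $(0,1)$, and $\psi\le\theta$ near $0$.

In [3, Section 3.2 and Lemma 5.1], the solution is selected by matching conditions. For $x_0\in(0,1)$, put

$$
\zeta_0=m\mathbf 1_{[x_0,1)},\qquad q_0(x)=\mu(x,\zeta_0(x)),\qquad E_0(x)=\exp\int_{x_0}^x\frac{q_0}{g}.
$$

In our notation, a solution is *matched at $x_0$* if

$$
g\psi'+q_0\psi=\eta-C(\cdot,\zeta_0),\qquad \psi(x_0)=\theta,\qquad (E_0\psi)(0+)=(E_0\psi)(1-)=0. \tag{5}
$$

The next lemma serves only to show that (B) covers these solutions.

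**Lemma 3.1 (Matching implies (B)).** *A solution of (3) that is matched at $x_0$ satisfies (B), and $\{\psi>\theta\}\subseteq[x_0,1)\subseteq A$.*

*Proof.* By (5), $\zeta_0$ attains the minimum in (3). So $\psi\le\theta$ on $(0,x_0)$ and $\psi\ge\theta$ on $[x_0,1)$.

We have $q_0(0+)>0>q_0(1-)$, and $1/g$ is integrable at neither endpoint. Thus $E_0$ tends monotonically to $0$ near each endpoint, and there

$$
|(E_0\psi)'|=|\eta-C(\cdot,\zeta_0)|\,E_0/g\le K|E_0'|
$$

for some constant $K$. Integrating from the endpoint gives $|\psi|\le K$ near it. ∎

### 3.3 The HJB solution switches once

Our structural assumption is the following single-well condition.

- **(U)** $G(1)>\eta$, and for some $\bar x\in[0,1)$ the function $G$ is strictly decreasing on $[0,\bar x]$ and strictly increasing on $[\bar x,1]$.

**Lemma 3.2 (Single crossing).** *Let $(\phi,\eta)$ solve (3), and assume (B) and (U). Then*

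$$
A=[x_*,1)\quad\text{for some }x_*\in(0,1),\qquad\text{and}\qquad G(x_*)<\eta<G(0). \tag{6}
$$

*Proof.* Put $E(x)=\exp\int_{1/2}^x q/g$ and $u=Ew$, so that $A=\{u\ge0\}$.

By (B), $q(0+)=r(0)>0$. Also $q(1-)=-\gamma<0$. Since $1/g$ is integrable at neither endpoint, $E$ tends to $0$ at both. As $w$ is bounded, (4) gives

$$
u'=(\eta-G)\,\frac Eg,\qquad u(0+)=u(1-)=0. \tag{7}
$$

The differential identity holds everywhere, because $u$ is locally Lipschitz and the right side is continuous.

By Rolle's theorem, $G=\eta$ somewhere in $(0,1)$. By (U), the set $\{G\le\eta\}$ is then an interval $[a,b]$ with $0<b<1$, and $G<\eta$ on $(a,b)$. So $u$ strictly decreases on $(0,a)$, strictly increases on $(a,b)$, and strictly decreases on $(b,1)$.

If $a=0$, then $u>0$ near $0$, contrary to (B). Hence $a>0$, and the boundary values in (7) give $u<0$ on $(0,a]$ and $u>0$ on $[b,1)$. Therefore $u$ has exactly one zero $x_*$, and it lies in $(a,b)$. This proves (6). ∎

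### 3.4 Optimality of the threshold policy

**Theorem 3.3 (Bang–bang optimality).** *Assume (A3) and (A4). Let $(\phi,\eta)$ be a solution of (3) that satisfies (B), for instance a matched solution.*

*(i) Let $S$ be a Borel set, bounded away from $0$, with $\{\psi>\theta\}\subseteq S\subseteq A$. Then the feedback $\zeta^\star=m\mathbf 1_S$ belongs to $\mathcal E$, and for every $I_0\in(0,1)$,*

$$
\eta=\inf_{\zeta\in\mathcal E}\ \limsup_{T\to\infty}J_T(\zeta)=\lim_{T\to\infty}J_T(\zeta^\star). \tag{8}
$$

*(ii) If (U) holds, then $A=[x_*,1)$ for some $x_*\in(0,1)$, and (8) holds for $\zeta^\star(x)=m\mathbf 1_{\{x\ge x_*\}}$.*

*(iii) Condition (U) holds whenever (A1), (A2+) and $\eta<c_2(p)$ hold.*

Parts (ii) and (iii) give every conclusion of [3, Theorem 3.2] under the hypotheses used in its proof. There the set $A\subseteq(0,1)$ is written as $[x_*,1]$. For a solution matched at $x_0$, part (i) and Lemma 3.1 show that the threshold $x_0$ is optimal without (A1) or either version of (A2).

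The proof uses two facts from Section 5. Every Borel feedback is admissible (Lemma 5.1), and $\mathbb E|\log I_T|=O(\sqrt T)$ for each control in $\mathcal E$ (Lemma 5.2).

*Proof.* (i) The feedback $\zeta^\star$ is admissible and vanishes near $0$. By (A3), it belongs to $\mathcal E$, with $\underline\zeta=0$.

Let $\zeta\in\mathcal E$. In Itô's formula for $\phi(I_t)$, the stochastic integrand is $\sigma(1-I_t)\psi(I_t)$, which is bounded. Taking expectations and using (3), we get

$$
J_T(\zeta)\ \ge\ \eta-\frac{\mathbb E[\phi(I_T)-\phi(I_0)]}{T}. \tag{9}
$$

Equality holds for $\zeta^\star$, since it attains the minimum in (3) at every point. Because $\phi'=\psi/x$, Lemma 5.2 gives

$$
\mathbb E|\phi(I_T)-\phi(I_0)|\le\|\psi\|_\infty\,\mathbb E|\log I_T-\log I_0|=O(\sqrt T).
$$

Letting $T\to\infty$ in (9) proves (8).

(ii) Apply Lemma 3.2, and take $S=A$ in (i).

(iii) First, $G(1)=c_1(1)-\gamma\theta>c_2(p)>\eta$.

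Next, $\gamma+\frac12\sigma^2y^2\ge B^*y$ for $y\in[0,1]$. If $\sigma^2>2\gamma$, this is the arithmetic–geometric mean inequality. Otherwise the difference is $(1-y)(\gamma-\frac12\sigma^2y)\ge0$. Since $\beta(1-m)<B^*$ by (A1), the function $-\mu(\cdot,m)$ is positive on $[0,1]$. Its value at $1$ is $\gamma$, so $0<h\le\gamma$.

Thus $c_1(1)>h\theta$, and (A2+) yields

$$
c_1'>\beta m\theta+\beta(1-m)\theta=\beta\theta .
$$

As $r'\ge-\beta$, we obtain $G'>0$. So (U) holds with $\bar x=0$. ∎

**Remark 3.4.** The lower bound in (8) extends to all admissible controls. This is trivial if $\eta\le0$, so let $\eta>0$. Near $0$, with $E$ as in Lemma 3.2, we have $(E\psi)'/E'=(\eta-c_1)/r$. L'Hôpital's rule gives $\psi(0+)=\eta/r(0)>0$. (This limit has the opposite sign in [3, Lemma 5.1].) Hence $\phi$ is bounded above. Inequality (9) holds for every admissible $\zeta$, and gives $\liminf_{T}J_T(\zeta)\ge\eta$.

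## 4 Implications and limits of the assumptions

### 4.1 A boundary condition is necessary

Equation (4) has the form $w'=F(x,w)$. Here $F$ is continuous, and it is globally Lipschitz in $w$, uniformly for $x$ in compact subsets of $(0,1)$. For every $\eta$, it therefore has a solution on $(0,1)$ with $w(\frac12)=0$.

Choose $\eta<\min\{G(\frac12),c_2(p)\}$. Then $w'(\frac12)<0$, so $A$ contains $\frac12$ but not the points just to its right. Thus the word "solution" in [3, Theorem 3.2] cannot mean an arbitrary solution of (3).

### 4.2 The assumption with the plus sign

**Proposition 4.1.** *Under (A1), (A2+), (A3) and (A4), no solution of (3) with $\eta<c_2(p)$ satisfies (B). In particular, no such solution is matched.*

*Proof.* For such a solution, the proof of Theorem 3.3(iii) shows that (U) holds and that $G$ is increasing. This contradicts $G(x_*)<G(0)$ in (6). ∎

This is why we state the theorem under (U), which allows $G$ to decrease at first. The proof of Theorem 3.3 makes no use of Proposition 4.1.

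### 4.3 Examples, and the assumption with the minus sign

Take

$$
\beta=20,\qquad\gamma=15,\qquad\sigma^2=2,\qquad m=\tfrac45,\qquad c_2(\zeta)=20\zeta .
$$

Then $p=\frac15$, $\theta=1$, $B^*=16$, and

$$
g=x(1-x)^2,\qquad r=4-18x-x^2,\qquad -\mu(x,m)=12+2x+x^2 .
$$

So $h=12$, and (A1) and (A3) hold. Assumption (A2−) reads

$$
c_1(1)>19,\qquad \inf c_1'>16+\tfrac13\big(c_1(1)-16\big). \tag{10}
$$

Given a smooth function $w$ on $[0,1]$ with $w(0)<0$, define

$$
\eta=4+4w(0),\qquad c_1=\eta-r-gw'-rw+16(1-x)w^+,\qquad \phi'=\frac{1+w}{x}. \tag{11}
$$

By construction, (4) and (B) hold, and $\eta<4=c_2(p)$. Moreover $c_1(0)=0$ and $c_1(1)=19+4w(0)+15w(1)$.

**Example 4.2 (The hypotheses of Theorem 3.3(ii) can be met).** Let $w=x-\frac12$. Then $\eta=2$, $\phi=x+\frac12\log x$, and

$$
c_1(x)=4x+\tfrac{41}2x^2+16(1-x)\big(x-\tfrac12\big)^+ .
$$

This cost is increasing. The function $G=c_1+r$ has second derivative $39$ on $(0,\frac12)$ and $7$ on $(\frac12,1)$, and its slope jumps upward at $\frac12$. So $G$ is strictly convex, with its minimum at $\frac{14}{39}$. Since $G(1)=\frac{19}2>\eta$, condition (U) holds. The threshold $x_*=\frac12$ is optimal, with long-run cost $2$.

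**Example 4.3 (Assumption (A2−) does not suffice).** Let $w=-\varepsilon\cos^3(3\pi x)$ with $\varepsilon>0$. Then $w^+\in C^1[0,1]$, and $c_1(1)=19+11\varepsilon>19$.

As $\varepsilon\downarrow0$, the cost in (11) converges in $C^1[0,1]$ to $18x+x^2$. The two sides of the second inequality in (10) therefore converge to $18$ and $17$. For small $\varepsilon$, the cost $c_1$ is increasing, and (A1), (A2−), (A3), (A4), (B) and $\eta<c_2(p)$ all hold. Nevertheless,

$$
A=\big[\tfrac16,\tfrac12\big]\cup\big[\tfrac56,1\big).
$$

The same argument applies to $w=\varepsilon(2x-1)^3(4x-1)^2$, for which $c_1(1)=19+131\varepsilon$. This solution is matched at $\frac12$, and $A=\{\frac14\}\cup[\frac12,1)$. So under (A2−), the asserted form of $A$ can fail even for matched solutions. The matched threshold is still optimal, by Theorem 3.3(i).

## 5 The controlled stochastic equation

### 5.1 Admissibility

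We use Zvonkin's theorem [7]: if $f:\mathbb R\to\mathbb R$ is bounded and Borel and $\sigma>0$, then $dZ=f(Z)\,dt+\sigma\,dW$ has a pathwise unique strong solution from every initial point.

**Lemma 5.1.** *Every Borel feedback $\zeta:(0,1)\to[0,m]$ is admissible.*

*Proof.* The change of variables $Z=\log\big(I/(1-I)\big)$ turns (1) into

$$
dZ=\Big(\beta\big(1-\zeta(I)\big)-\gamma+\sigma^2\big(I-\tfrac12\big)-\gamma e^{Z}\Big)dt+\sigma\,dW,\qquad I=\frac{e^Z}{1+e^Z}.
$$

Replacing the term $\gamma e^Z$ by $\gamma e^{Z\wedge n}$ makes the drift bounded, and so gives a unique strong solution $Z^n$. By uniqueness, $Z^n$ and $Z^{n+1}$ agree until they reach level $n$. For all $n$,

$$
Z^n_t\le Z_0+(\beta+\sigma^2)t+\sigma W_t ,
$$

so these hitting times tend to infinity almost surely. The $Z^n$ therefore patch together to a unique strong solution that is finite at all times. Equivalently, $I$ remains in $(0,1)$. ∎

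### 5.2 A moment estimate

**Lemma 5.2.** *For $\zeta\in\mathcal E$ there is a constant $K$ such that $\mathbb E\log^2I_T\le\log^2I_0+KT$ for all $T\ge0$. In particular, $\mathbb E|\log I_T|=O(\sqrt T)$ as $T\to\infty$.*

*Proof.* Let $Y=\log I<0$. By the definition of $\mathcal E$ and continuity of $\mu$, there is $\delta\in(0,1)$ such that $\mu(I_t,\zeta_t)\ge0$ whenever $I_t<\delta$. By (2), the drift of $Y^2$ therefore satisfies

$$
2Y_t\,\mu(I_t,\zeta_t)+\sigma^2(1-I_t)^2\le2|\log\delta|\,\|\mu\|_\infty+\sigma^2=:K .
$$

The coefficients in (2) are bounded, so $\mathbb E\int_0^TY_t^2\,dt<\infty$. Hence the stochastic integral in Itô's formula for $Y^2$ has mean zero. Taking expectations gives the first claim, and the Cauchy–Schwarz inequality gives the second. ∎
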